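# THE ORACLE COMPLEXITY OF (ε, δ)-EXTREMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We estimate the number of oracle calls needed to find a point at which the strict $(\varepsilon,\delta)$-subdifferential of a 1-Lipschitz function $\varphi$ on $R^d$ contains zero, given that $\varphi(0)-\inf\varphi\le\Delta$. Let $\varepsilon\le10^{-4}$ and $N=\Delta/(\varepsilon\delta)\ge100$. If $d\ge3$ and $\ln N\le\varepsilon^{-1/8}$, the complexity of randomized methods is
$$\big(\Theta(1)/\varepsilon\big)^{d-1}\Big(1+\frac{\ln N}{\ln(1/\varepsilon)}\Big)$$
with absolute constants. The upper bound uses only function values. The lower bound holds for every local oracle and for smooth functions. For much smaller $\delta$ the answer changes: if $d\ge4$ and $\varepsilon$ are fixed and $N$ is large, the complexity lies between $(\ln N)^{d/4-2}$ and $(\ln N)^{d/4+3}$.

Keywords: nonsmooth analysis, subdifferentials, optimality conditions, approximate stationarity, oracle complexity

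Mathematics Subject Classification 2020:
Primary: 90C60, 49J52; Secondary: 90C26, 68Q17.

## 1 Introduction.

A necessary optimality condition with tolerances can be regarded as a task: produce a point that satisfies it. Kruger [11] extended the notion of a minimum so that the dual necessary conditions become sufficient. For a Lipschitz function on $R^d$, extended minimality of $x$ amounts to the inclusion
$$0\in\hat\partial^-_{\varepsilon,\delta}\varphi(x) \tag{1}$$
holding for all $\varepsilon,\delta>0$. If $\varphi$ is bounded below, Ekeland's principle [6] provides a solution of (1) for any given $\varepsilon,\delta>0$. The subject of this paper is the cost of finding one.

Condition (1) says that $x$ is within $\delta$ of a point where the slope of $\varphi$ is at most $\varepsilon$. The role of $\delta$ is seen from $\varphi(u)=|u-z|$, whose slope is small only at $z$. In complexity theory such conditions are called *near-approximate stationarity*.

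For weakly convex functions they can be met at a cost independent of the dimension [4]. For general Lipschitz functions, Kornowski and Shamir [10] proved that $\exp(\Omega(d))$ calls are necessary when $\varepsilon,\delta$ are small constants. The obvious method searches a sphere of radius $\delta$ at each step and takes $N(C/\varepsilon)^{d-1}$ calls. As far as we know, the dependence on $\varepsilon$ and $\delta$ had not been determined. Much more is known about the weaker Goldstein condition, which allows convex combinations of nearby gradients [5, 8, 9, 15], and about functions with Lipschitz gradient in fixed dimension [3, 7, 14, 16].

We obtain two results for randomized methods, with $\varepsilon\le10^{-4}$ and $N\ge100$. The first gives matching bounds for all $d\ge3$ as long as $\ln N\le\varepsilon^{-1/8}$. In particular, if $\delta/\Delta$ is a fixed positive power of $\varepsilon$, the whole problem costs as much as a search of one sphere, up to a factor depending on $d$ and the power.

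The second concerns fixed $d\ge4$, fixed $\varepsilon$ and $\delta\to0$. Here the cost is a power of $\ln N$ with exponent $d/4+O(1)$. Consequently, for $d\ge13$ no method solves (1) with $O(\ln(1/\delta))$ calls, and the first result does require some restriction on $N$.

Several known ideas are used. Sampling before descending is due to Aldous [1], and shrinking penalties recall the principle of Borwein and Preiss [2]. A cone with a hidden apex and one hidden channel is the construction of [10]; see also [9]. The new ingredients are the certification of a basin by flooding it, the anisotropic penalties, and the two recursive families of hard functions.

Section 2 contains the definitions and the main theorems. The method is described in Section 3. Sections 4 and 5 establish the lower bounds. Some particular cases are collected in Section 6.

The Euclidean norm is denoted by $|\cdot|$, and $B_r(x)$ is a closed ball. Positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

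## 2 The Problem and the Main Results.

Let $\varphi:R^d\to R$ be 1-Lipschitz. Following [11], put
$$\partial^-_\varepsilon\varphi(u)=\Big\{u^*:\ \liminf_{v\to u}\frac{\varphi(v)-\varphi(u)-\langle u^*,v-u\rangle}{|v-u|}\ge-\varepsilon\Big\},\qquad \hat\partial^-_{\varepsilon,\delta}\varphi(x)=\bigcup_{u\in B_\delta(x)}\partial^-_\varepsilon\varphi(u).$$
The additional requirement $|\varphi(u)-\varphi(x)|\le\delta$ of [11] holds automatically. The *slope* of a function $\varphi$ at $u$ is
$$\limsup_{v\to u}\frac{(\varphi(u)-\varphi(v))_+}{|u-v|}.$$
It is at most $\varepsilon$ exactly when $0\in\partial^-_\varepsilon\varphi(u)$. We call the solutions of (1) *$(\varepsilon,\delta)$-extremal points*.

DEFINITION 2.1 *A method chooses points successively, possibly at random. At each point the oracle reveals the germ of $\varphi$. Let $Q$ be the least $T$ such that some method making at most $T$ queries outputs an $(\varepsilon,\delta)$-extremal point with probability at least $2/3$, for every 1-Lipschitz $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta$.*

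The germ determines the value and all generalized derivatives, so this is the strongest local oracle [12]. By rescaling, $Q$ depends only on $d$, $\varepsilon$ and $N=\Delta/(\varepsilon\delta)$. Put
$$\mu=1+\frac{\ln N}{\ln(1/\varepsilon)}.$$

THEOREM 2.1 *Let $d\ge3$, $0<\varepsilon\le10^{-4}$, $N\ge100$ and $\ln N\le\varepsilon^{-1/8}$. Then*
$$\mu\,(c/\varepsilon)^{d-1}\le Q\le\mu\,(C/\varepsilon)^{d-1}.$$
*The upper bound is attained using only values of $\varphi$. The lower bound holds already for $C^\infty$ functions, and for all $d\ge2$ and $N\ge100$.*

If the slope at $u$ is at most $\varepsilon$, the Clarke subdifferential at $u$ meets $B_\varepsilon(0)$. For smooth functions the two conditions coincide. Hence Theorem 2.1 also holds for the Clarke version of the problem considered in [10].

THEOREM 2.2 *Fix $d\ge4$ and $0<\varepsilon\le10^{-4}$. For all sufficiently large $N$,*
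$$(\ln N)^{d/4-2}\le Q\le(\ln N)^{d/4+3}.$$

Two elementary facts will be needed. If a continuous $\varphi$ has slope at least $a$ on $B_r(x)$, then
$$\min_{B_r(x)}\varphi\le\varphi(x)-ar. \tag{2}$$
Indeed, for $0<a'<a$ the minimum of $\varphi+a'|\cdot-x|$ over the ball must lie on its boundary.

Secondly, a cap of angular radius $\vartheta\le\pi/2$ on the unit sphere of $R^n$, $n\ge2$, has normalized measure at most
$$\tfrac12\sin^{n-1}\vartheta. \tag{3}$$

In proving lower bounds we fix the random choices of the method and apply it to a random function.

## 3 The Method.

THEOREM 3.1 *Let $d\ge2$, $0<\varepsilon\le1$, $N\ge1$, $\lambda\ge4$ and $m=\lfloor\log_\lambda 8N\rfloor+1$. There is a randomized method which always outputs an $(\varepsilon,\delta)$-extremal point and whose expected number of evaluations of $\varphi$ is at most*
$$m\,(C/\varepsilon)^{d-1}+m^{(d+9)/4}(C\lambda/\varepsilon)^{d/2}. \tag{4}$$

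For $j=0,\dots,m$ put
$$\gamma=\frac{\varepsilon}{4m},\qquad a_j=\frac\varepsilon2-j\gamma,\qquad D_j=\frac{\varepsilon\delta\lambda^j}{8},\qquad t_j=\frac{D_j}{\gamma\varepsilon}.$$
Note that $D_m>\Delta$. A *penalty of level $j$* is a convex, differentiable, $a_j$-Lipschitz function with $(1/t_j)$-Lipschitz gradient.

LEMMA 3.1 *Let $\Pi$ be a penalty of level $j\ge1$ and $x\in R^d$. One can construct a penalty $\Pi'$ of level $j-1$ and a cylinder $Z$ centered at $0$, of half-length $8mD_j/\varepsilon$ and radius $85\sqrt m\,D_j/\varepsilon$, such that*
$$\Pi'(x)=\Pi(x),\qquad \Pi'\ge\Pi,\qquad \Pi'\ge\Pi+D_j\ \text{ outside }x+Z.$$

*Proof.* Write $a,t,D$ for $a_j,t_j,D_j$. Let $t'=t_{j-1}\le t/4$ and $p=\nabla\Pi(x)$. Define
$$\Pi'(x+w)=\Pi(x)+\max_{|\xi|\le a+\gamma}\Big(\langle\xi,w\rangle-\frac{t'}2|\xi-p|^2\Big).$$
Its gradient is the projection of $p+w/t'$ on $B_{a+\gamma}(0)$. Thus $\Pi'$ is a penalty of level $j-1$, and $\Pi'(x)=\Pi(x)$.

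By the standard inequality for convex functions with $(1/t)$-Lipschitz gradient [13, Theorem 2.1.5],
$$\Pi(x+w)-\Pi(x)\le\langle\xi,w\rangle-\frac t2|\xi-p|^2$$
for $\xi=\nabla\Pi(x+w)$. The inequality remains true for the maximizer $\xi$ of the right-hand side over $B_a(0)$, which is the projection of $p+w/t$ on this ball. Take this $\xi$. Using it in the definition of $\Pi'$ gives $\Pi'\ge\Pi$. Using $\xi+\gamma w/|w|$ instead gives
$$(\Pi'-\Pi)(x+w)\ge\gamma|w|+\frac t4|\xi-p|^2-\frac{t\gamma^2}4 .$$

Suppose that the left-hand side is less than $D$. Since $t\gamma^2/4\le D$, we get
$$|w|\le2\varepsilon t=8mD/\varepsilon,\qquad |\xi-p|\le\varepsilon\sqrt{2/m}.$$
We have $p+w/t=(1+\beta)\xi$ with $\beta\ge0$, and $|\xi|=a\ge\varepsilon/4$ if $\beta>0$. The last two estimates imply $\beta\le14$. Finally,
$$w=t\beta p+t(1+\beta)(\xi-p),$$
so $w$ is within $15t\varepsilon\sqrt{2/m}\le85\sqrt m\,D/\varepsilon$ of a line through $0$ containing $p$. Take this line as the axis of $Z$. ∎

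*Proof of Theorem 3.1.* A triple $(f,\Pi,x)$ is *admissible at level $j$* if:

- $f$ is 1-Lipschitz, and each value of $f$ can be computed from one value of $\varphi$;
- $\Pi$ is a penalty of level $j$;
- with $F=f+\Pi$, we have $f=\varphi$ near every $u$ such that $F(u)\le F(x)$.

We define procedures $S_j(f,\Pi,x)$ for such triples. Each either *stops* the whole method with an $(\varepsilon,\delta)$-extremal point, or *returns* a point $y$ with $F(y)\le F(x)-D_j$. The method is $S_m(\varphi,0,0)$. It cannot return, because $D_m>\Delta$.

**The procedure $S_0$.** Evaluate $F$ on an $(\varepsilon\delta/8)$-net of the sphere $|y-x|=\delta$. Such a net with at most $(C/\varepsilon)^{d-1}$ points exists. If some value is at most $F(x)-D_0$, return that point. Otherwise stop and output $x$.

In the latter case $F>F(x)-3\varepsilon\delta/8$ on the sphere, since $F$ is 2-Lipschitz. A minimizer $u$ of $F+(\varepsilon/2)|\cdot-x|$ over $B_\delta(x)$ is therefore interior and satisfies $F(u)\le F(x)$. Near $u$ we have $f=\varphi$, and $\Pi$ is $(\varepsilon/2)$-Lipschitz. So the slope of $\varphi$ at $u$ is at most $\varepsilon$.

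**The procedure $S_j$, $j\ge1$.** Take $\Pi'$ and $Z$ from Lemma 3.1. Put $G=f+\Pi'$, $h=D_{j-1}/16$ and
$$V=\frac{\operatorname{vol}(2Z)}{\operatorname{vol}B_{h/2}(0)}\le(C\lambda/\varepsilon)^d\,m^{(d+1)/2}.$$
The function $G$ is 2-Lipschitz, $G\ge F$, and $G(x)=F(x)$.

*Sampling.* Draw $q=\lceil\sqrt V\rceil$ independent uniform points in $x+2Z$. Let $z$ minimize $G$ among these points and $x$. The triple $(f,\Pi',z)$ is admissible at level $j-1$. Call $S_{j-1}(f,\Pi',z)$. Unless the method stops, we obtain $y$ with $G(y)\le G(z)-16h$.

*Flooding.* Put $v=G(z)-8h$. Take a maximal $h$-separated subset of $R^d$ containing $y$. Call two of its points adjacent if their distance is at most $2h$. Each point has at most $5^d$ neighbors. Starting from $y$, explore the connected component $S$ of the points with $G\le v$.

If a point $p\in S$ outside $x+Z$ is met, return it. This is correct, since
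$$F(p)\le G(p)-D_j\le F(x)-D_j.$$

*Restriction.* Otherwise the exploration finds all of $S$, which is finite. Let $U=\bigcup_{p\in S}B_h(p)$. A boundary point of $U$ is within $h$ of a point of $S$ and within $h$ of a net point outside $S$. The latter is adjacent to $S$, so its value exceeds $v$. Hence $G>v-2h$ on $\partial U$. It follows that
$$f'=f\ \text{ on }U,\qquad f'=\max\{f,\ v-2h-\Pi'\}\ \text{ outside }U$$
defines a 1-Lipschitz function.

Let $x'$ minimize $G$ on $S$, and put $G'=f'+\Pi'$. We have $G'(x')\le v-8h$, while $G'\ge v-2h$ outside $\operatorname{int}U$. So every $u$ with $G'(u)\le G'(x')$ lies in $\operatorname{int}U$ and satisfies $F(u)\le F(x)$. Thus $(f',\Pi',x')$ is admissible at level $j-1$. Moreover,
$$\inf G'\ge G'(x')-2h>G'(x')-D_{j-1}.$$
Call $S_{j-1}(f',\Pi',x')$. By the last inequality it cannot return, so it stops the method.

**The cost.** Consider the balls $B_{h/2}(p)$, $p\in S\cap(x+Z)$. They have disjoint interiors and lie in $\{G<G(z)\}\cap(x+2Z)$. The expected fraction of $x+2Z$ occupied by $\{G<G(z)\}$ is at most $1/(q+1)$: it is bounded by the probability that one more sample is strictly better than all $q$ samples. Hence the expected number of these balls is at most $\sqrt V$. Sampling and flooding together take at most $C^d\sqrt V$ evaluations on average.

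A call of positive level that returns makes exactly one recursive call. The calls that do not return form one chain, with one call at each level, and each of them makes at most one call that returns. So there are at most $m+1$ calls of $S_0$ and at most $m^2$ other calls. This gives (4). ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.* By Markov's inequality, $Q$ is at most three times (4).

For Theorem 2.1 take $\lambda=4\varepsilon^{-1/6}$. Then $m\le C\mu\le C\varepsilon^{-1/8}$. The second term of (4) is at most
$$m\,C^d\varepsilon^{-7d/12-(d+5)/32},$$
and $7d/12+(d+5)/32\le d-1$ for $d\ge3$. For Theorem 2.2 take $\lambda=4$. ∎

The exponent $d-1$ can also be attained without randomization, at the price of further logarithms. The following argument adapts the trapping method of [3, 7].

PROPOSITION 3.1 *For $d\ge2$, $0<\varepsilon\le1$ and $N\ge2$, a deterministic method finds an $(\varepsilon,\delta)$-extremal point with $C(d)\,\varepsilon^{1-d}(\ln N)^d$ evaluations of $\varphi$.*

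*Proof.* We maintain a box $P$, a point $x\in P$ and a number $a\le\varepsilon$ such that
$$\varphi(y)+a|y-x|>\varphi(x)\quad\text{for all }y\in\partial P.$$
Then $P$ contains a point of slope at most $a$. Initially $x=0$, $a=\varepsilon/2$ and $P=[-4\Delta/\varepsilon,4\Delta/\varepsilon]^d$.

Let $r$ be the longest side of $P$. Cut it into thirds by two hyperplanes, and evaluate $\varphi$ on $\eta r$-nets of both sections. Let $z$ minimize $\varphi+a|\cdot-x|$ among these points and $x$. Remove an outer third whose distance from $z$ is at least $r/6$.

On the old boundary the required inequality holds for $z$ by the triangle inequality. On the new face, $\varphi(y)+a|y-z|\ge\varphi(z)-2\eta r$. So the inequality holds for the new box with $z$ and $a+13\eta$.

After $n\le C(d)\ln N$ steps the diameter is at most $\delta$. Take $\eta=\varepsilon/(26n)$. Each step takes $(C(d)/\eta)^{d-1}$ evaluations. ∎

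## 4 Nested Channels.

This section proves the lower bound in Theorem 2.1. We first hide the apex of a cone by a resisting construction of the usual kind (cf. [10, 12]).

LEMMA 4.1 *Let $s>0$, $p_0\in R^d$, and let $B\ge1$ be an integer. There are a number $s'>0$ depending only on $s$ and $B$, a random point $z\in B_{2s}(p_0)$, and a random convex 2-Lipschitz function $h$ such that*
$$\max\{|x-z|,\ 2|x-z|-8s\}\le h(x)\le2|x-z|$$
*and the following holds. If a method makes $B$ queries, each revealing $h$ on the ball of radius $s'$ about the query, then with probability at least $0.99$ all the queries are at distance at least $s'$ from $z$.*

*Proof.* Let $s_k=s(1000B^2)^{-k}$. Choose $p_{k+1}$ uniformly in $B_{s_k}(p_k)$ for $0\le k<B$. Put $z=p_B$, $s'=s_B$ and
$$h(x)=\max\Big\{|x-z|,\ \max_{0\le k<B}\big[(2-k/B)|x-p_k|-4s_k\big]\Big\}.$$
The bounds on $h$ follow from $|p_l-p_k|\le2s_k$ for $l\ge k$.

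If $|x-p_k|>8Bs_k$, the term with index $k$ exceeds all later terms, including $|x-z|$. So a query at distance greater than $9Bs_k$ from $p_k$ reveals only $p_0,\dots,p_k$, and it is at distance at least $s'$ from $z$.

As long as the $l$th query has been this far from $p_l$ for all $l<k$, the $k$th query is determined by $p_0,\dots,p_{k-1}$. It falls within $9Bs_k$ of $p_k$ with probability at most $9B/(1000B^2)$. Sum over $k=1,\dots,B$. ∎

*Proof of the lower bound in Theorem 2.1.* Put
$$a=6\varepsilon,\qquad r_j=\frac{\Delta}{12\varepsilon}\Big(\frac a{100}\Big)^j,\qquad B=\Big\lfloor\frac{(7a)^{1-d}}{50}\Big\rfloor.$$
Let $m$ be the largest integer with $r_{m-1}\ge8\delta$. The assumptions give $m\ge\mu/3$ and $B\ge(c/\varepsilon)^{d-1}$.

**The function.** Let $s=r_m/2$. Construct $(h_j,z_j)$, $j=0,\dots,m$, independently by Lemma 4.1. For $j=0$ use $p_0=0$. For $j\ge1$ use $p_0=z_{j-1}+r_{j-1}w_{j-1}$, where the $w_j$ are independent uniform unit vectors.

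Let $H_0=0$, $H_{j+1}=H_j-3ar_j$ and $\sigma=as'/2$. Writing $x-z_j=tw_j+y$ with $y\perp w_j$, define the *cones* and the *channels*
$$f_j(x)=H_j+ah_j(x),\qquad g_j(x)=H_j-\sigma-4at+|y|.$$
They are convex and 2-Lipschitz. Set
$$\varphi_m=f_m,\qquad \varphi_j=\min\{f_j,\max\{g_j,\varphi_{j+1}\}\}\quad(j<m).$$

Lemma 4.1 gives $f_{j+1}-f_j\le-ar_j+12as<0$. Hence $f_m\le\varphi_j\le f_j$. Also $|z_l-z_j|\le2r_j$ for $l\ge j$.

On $B_{10r_{i+1}}(z_{i+1})$ we have $g_i\le H_i-4ar_i+22r_{i+1}$, whereas $f_m\ge H_i-3.1ar_i$ everywhere. These balls are nested, so
$$g_i<f_m\ \text{ on }B_{10r_j}(z_j)\quad\text{for }i<j\le m. \tag{19}$$

Call $f_j$ *active* at $x$ if $f_j(x)=\varphi_0(x)$. Call $g_j$ *active* if $g_j(x)=\varphi_0(x)\le f_j(x)$. Some function is active at every point. We claim that, for $x\ne z_m$, every convex combination of subgradients of active functions has norm at least $2a/5$.

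Let $e=(x-z_m)/|x-z_m|$. If $g_i$ is active and $\xi\in\partial g_i(x)$, then by (19)
$$\langle\xi,x-z_m\rangle\ge g_i(x)-g_i(z_m)\ge f_m(x)-f_m(z_m)\ge a|x-z_m|.$$
Every $\xi\in\partial f_j(x)$ satisfies $|\xi|\le2a$ and $\langle\xi,x-z_j\rangle\ge a|x-z_j|$. So $\langle\xi,e\rangle\ge a/2$ if $j=m$ or $|x-z_j|\ge10r_j$. In these cases testing with $e$ proves the claim.

It remains to consider an active $f_j$ with $j<m$ and $|x-z_j|<10r_j$. By (19) and the strict ordering of the cones, only $f_j$ and $g_j$ can be active. Also $x\ne z_j$, because $\varphi_0(z_j)=\varphi_j(z_j)<f_j(z_j)$. Put $e'=(x-z_j)/|x-z_j|$.

- If $g_j$ is inactive, test with $e'$.
- If $g_j$ is active and $y=0$, then $t<0$. Thus $e'=-w_j$, and we again test with $e'$.
- If $g_j$ is active and $y\ne0$, test with $e'+y/(4|y|)$. Its norm is at most $5/4$. Its products with the subgradients of $f_j$ and $g_j$ are at least $a/2$ and $1/4-4a$, respectively.

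The claim follows.

The random parameters range over a compact set. Activity and the subgradient relation are closed conditions. For large $|x|$ the test with $e$ is uniform. Hence there is a nonrandom $\rho\in(0,as'/12]$ with the following property: if $|x-z_m|\ge r_m$, all convex combinations of subgradients of functions active at points of $B_\rho(x)$, taken at those points, have norm greater than $a/3$.

Let $\varphi$ be one half of the mollification of $\varphi_0$ with radius $\rho$. Almost everywhere, $\nabla\varphi_0$ is the gradient of an active function. Therefore $\varphi$ is smooth and 1-Lipschitz, and
$$|\nabla\varphi|>\varepsilon\ \text{ outside }B_{r_m}(z_m),\qquad \varphi(0)-\inf\varphi\le2ar_0=\Delta.$$

**The queries.** Let the oracle reveal $\varphi_0$ on $B_{2\rho}(x)$. This determines the germ of $\varphi$. Let $\Gamma_j$ be the set of $x$ such that $g_j\le f_j$ somewhere in $B_{2\rho}(x)$.

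If $x\in\Gamma_j$ and $|x-z_j|\ge s'$, then
$$|y|\le\sigma+6\rho+6a|x-z_j|\le7a|x-z_j|.$$
By (3), for a point $x$ independent of $w_j$ this has probability at most $(7a)^{d-1}$.

Extend the method to an infinite sequence of queries by repeating the last one. Let $\tau_j$ be the number of the first query in $\Gamma_0\cap\dots\cap\Gamma_j$, and let $\tau_{-1}=1$. The answers before $\tau_j$ do not change if $\varphi_j$ is replaced by $f_j$.

Call stage $j$ *fast* if $\tau_{j-1}<\infty$ and $\tau_j<\tau_{j-1}+B$. Condition on the earlier stages, which determine the queries up to number $\tau_{j-1}$. Consider the run with $\varphi_j$ replaced by $f_j$; it is independent of $w_j$. Apply Lemma 4.1 to its $B$ queries starting with number $\tau_{j-1}$. We find that stage $j$ is fast with probability at most
$$0.01+B(7a)^{d-1}\le0.03.$$

By Markov's inequality, at least half of the $m$ stages are fast with probability at most $0.06$. Otherwise $\tau_{m-1}>mB/2$.

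Suppose that the method makes at most $mB/2$ queries. If $\tau_{m-1}>mB/2$, its output agrees with that of a run independent of $w_{m-1}$. A correct output is within $\delta+r_m+2s\le r_{m-1}/4$ of $z_{m-1}+r_{m-1}w_{m-1}$. By (3), this has probability at most $1/8$. The total probability of success is below $1/5$, so $Q>mB/2$. ∎

## 5 Valleys inside Valleys.

This section proves the lower bound in Theorem 2.2. The idea is to replace every line of descent by a slightly steeper system of valleys, except along one hidden line. If a valley of slope $a$ receives a transversal slope $\theta a$, its slope becomes $a\sqrt{1+\theta^2}$. So about $\theta^{-2}$ replacements can be afforded, while each cross-section can have a Lipschitz constant of order $1/\theta$ times its minimal slope.

We need a cross-section which resists an oracle of finite resolution.

LEMMA 5.1 *Let $k\ge3$ and $\kappa=\lfloor(k-1)/2\rfloor$, and let $K$ be large. There are a random function $\psi:R^k\to R$, a random point $y^*$ and a number $\omega\ge\exp(-C\ln^2K)$ with the following properties, where $C=C(k)$.*

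(i) *$\psi$ is $3K$-Lipschitz, $-1\le\psi(y)\le|y|$, and $\psi(y)=|y|$ for $|y|\ge1$.*

(ii) *For every $y\ne y^*$ there is a unit vector $\zeta$ such that $\psi(y+s\zeta)\le\psi(y)-s$ for all small $s>0$.*

(iii) *If a method makes $T$ queries, each revealing $\psi$ on a ball of radius $\omega$, then one of these balls contains $y^*$ with probability at most $CTK^{-\kappa}\ln K$.*

*Proof.* Write $y=(u,v)\in R^{k-\kappa}\times R^\kappa$. Put
$$J=\lceil\kappa\log_2K\rceil+2,\qquad I=2^J-1,\qquad\omega=K^{-J-2}.$$
For $1\le i\le I$ let $2^{\nu(i)}$ be the largest power of 2 dividing $i$, and let $r_i=K^{\nu(i)-J}$.

Choose independently $\alpha_i$ uniform on the unit sphere of $R^{k-\kappa}$ and $\beta_i$ uniform in $\{1/2\le|\beta|\le1\}\subset R^\kappa$. Starting from $y_0=0$ and $D_0=0$, define
$$y_i=(u_i,v_i)=y_{i-1}+r_i(\alpha_i,\beta_i),\qquad D_i=D_{i-1}+2r_i.$$

*Step $i$* is the path from $y_{i-1}$ through $y_{i-1}+r_i(\alpha_i,0)$ to $y_i$. Give its points $q$ a height $H(q)$ which starts at $-D_{i-1}$ and decreases linearly by $r_i$ on each of the two legs. The *terms of index $i$* are
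$$F_i(y)=-D_i+2|y-y_i|+(K|v-v_i|-4r_i)_+,$$
$$T_q(y)=H(q)+3K|y-q|\qquad(q\text{ on step }i).$$
Let $F_0(y)=2|y|$. Each $F_i$ is $2K$-Lipschitz. Define $\psi$ as the minimum of $|y|$ and all the terms, and put $y^*=y_I$.

Since $\sum r_i\le2/K$, property (i) holds.

For (ii), take a term attaining the minimum at $y$. Unless $y$ is its center ($0$, $y_i$ or $q$), move towards the center. If $y$ is the center, it lies on the path and $\psi(y)=H(y)$. Move forward along the path, where the height decreases at rate at least 1.

To prove (iii), call a term of positive index *visible* at $y$ if it does not exceed there any $F_l$ of smaller index. Invisible terms can be omitted from the minimum.

The *block* of $i$ consists of the indices $i\le l<i+2^{\nu(i)}$. Its *parent* is $p=i-2^{\nu(i)}$. The sum of $r_l$ over $p<l<i$ is at most $2r_i/K$, and so is the sum over the block without $i$. Hence all points $q$ of the steps in the block satisfy
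$$|q-y_p|\le3r_i,\qquad |v_q-v_p|\le2r_i,\qquad H(q)\ge-D_p-3r_i.$$
If $p>0$, then $r_p\ge Kr_i$. In either case $F_p(q)-H(q)\le9r_i$. There are three kinds of terms in the block.

(a) Let $q$ lie on the first leg of step $i$, at distance $s$ from $y_{i-1}$. Then $F_{i-1}(q)-H(q)=3s$. If $T_q$ is visible at $y$, then $|y-q|\le3s/K$. So $u-u_{i-1}$ lies in the cone of angular radius $\arcsin(3/K)$ about $\alpha_i$.

(b) For any other $q$ in the block, $T_q(y)\le F_p(y)$ implies $|y-q|\le9r_i/K$. Hence $|u-u_i|\le11r_i/K$.

(c) For $l$ in the block, $F_l(y)\le F_p(y)$ implies
$$K|v-v_l|-4r_i\le9r_i+(K|v-v_l|-2Kr_i)_+.$$
For large $K$ the positive part must vanish. Hence $|v-v_i|\le15r_i/K$.

Let $i\ge2$, and let $y$ be independent of the choices with indices at least $i-1$. Recall that $k-\kappa-1\ge\kappa$ and $\omega\le r_l/K^2$ for all $l$. The event that (b) or (c) occurs somewhere in $B_\omega(y)$ has probability at most $CK^{-\kappa}$, over $\alpha_i$ and $\beta_i$ respectively. The event $|u-u_{i-1}|<K\omega$ has probability at most $CK^{-\kappa}$ over $\alpha_{i-1}$. Outside that event, (a) occurs in $B_\omega(y)$ with probability at most $CK^{-\kappa}$ over $\alpha_i$.

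The indices greater than $n$ split into at most $J$ consecutive blocks, since $\nu$ increases from the start of one block to the start of the next. So if $y$ depends only on the first $n-1$ steps, a term of index greater than $n$ is visible in $B_\omega(y)$ with probability at most $CJK^{-\kappa}$.

We may assume that $T\le K^\kappa<I$. Consider the run in which the $n$th query is answered using only the terms of index at most $n$. That query depends only on the first $n-1$ steps. With probability at least $1-CTJK^{-\kappa}$, no omitted term is ever visible in a queried ball. In this case the run coincides with the true one. It also misses $y^*$, where $F_I$ is visible. ∎

*Proof of the lower bound in Theorem 2.2.* From now on constants may depend on $d$ and $\varepsilon$. Let $m$ be large, and put
$$\theta=\sqrt{\frac{8\ln m}{m}},\qquad K=\frac1\theta,\qquad a_i=\theta\varepsilon\Big(1+\frac{\theta^2}4\Big)^i,\qquad L_i=\frac12+\frac i{2m}.$$
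Let $M$ be the first index with $a_M>\varepsilon$. Then $M\le m$ and $a_M\le2\varepsilon$.

Take independent functions from Lemma 5.1: $\psi_0$ on $R^d$ and $\psi_1,\dots,\psi_M$ on $R^{d-1}$. Use the smaller of the two values of $\omega$, and let $\kappa=\lfloor d/2\rfloor-1$.

We construct $L_i$-Lipschitz functions $\Phi_i$ and radii $R_i$. Let $E_i$ be the set where the slope of $\Phi_i$ is less than $a_i$. We start with
$$\Phi_0(x)=\theta\Delta\,\psi_0(\varepsilon x/\Delta),\qquad R_0=\omega\Delta/\varepsilon.$$
Thus $E_0$ contains at most the rescaled point $y^*$ of $\psi_0$.

**Passing from $\Phi_i$ to $\Phi_{i+1}$.** Write $\Phi=\Phi_i$, $\psi=\psi_{i+1}$, $L=L_{i+1}$, and put
$$a=a_i(1-\theta^2/8),\qquad \ell=R_i/m^2,\qquad h=\ell/m^2,\qquad \rho=h/m^{4d+1},\qquad R_{i+1}=\omega\rho.$$

For $p\in hZ^d$ let $p'$ minimize $\Phi$ on $hZ^d\cap B_\ell(p)$, with a fixed rule for ties. Call $p$ *good* if
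$$\Phi(p')\le\Phi(p)-a\ell-5h.$$
By (2), $p$ is good whenever $B_\ell(p)\cap E_i=\emptyset$. Indeed, rounding to the lattice loses at most $2\sqrt d\,h$, and $a_i\theta^2\ell/8\ge(2\sqrt d+5)h$ for large $m$.

Shift every oriented lattice segment of length at most $\ell$ by a fixed vector of norm at most $h$, so that the shifted segments are at mutual distances at least $100\rho$. This can be done one segment at a time. Each segment has at most $Cm^{4d}$ neighbors, and each neighbor forbids only the $100\rho$-neighborhood of a plane, that is, a fraction at most $C\rho/h$ of the shifts.

For good $p$, let the shifted segment $[p,p']$ start at $\sigma_p$ and have direction $e$ and length $\ell_p$. Write $x=\sigma_p+te+y$, identifying $e^\perp$ with $R^{d-1}$ in a fixed way. Define
$$W_p(x)=-at+\theta a\rho\,\psi(y/\rho),$$
$$V_p(x)=\min_{0\le\tau\le\ell_p}\big(-a\tau+L|x-\sigma_p-\tau e|\big)-10\rho,$$
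$$G_p=\Phi(p)-h+\max\{W_p,V_p\}.$$
For the other $p$ put $\sigma_p=p$. For every $p$ define
$$P_p(x)=\Phi(p)+\max\{3\varepsilon|x-\sigma_p|,\ L(|x-\sigma_p|-3h)\}.$$
Let $\Phi_{i+1}$ be the minimum of all the $P_p$ and $G_p$. These functions are $L$-Lipschitz.

**Locality.** Both $P_p(x)$ and $G_p(x)$ are at least
$$\Phi(p)+L|x-p|-3\ell\ \ge\ \Phi(x)+\frac{|x-p|}{2m}-3\ell.$$
For a nearest lattice point $p$ we have $P_p(x)\le\Phi(x)+\ell$. Hence $|\Phi_{i+1}-\Phi_i|\le3\ell$, and only the points $p$ with $|x-p|\le8m\ell$ matter at $x$.

Let $q=\sigma_p+\tau e$ attain the minimum in $V_p(x)$. Using $\psi\le|\cdot|$ and $|y|,|t-\tau|\le|x-q|$, we get
$$W_p(x)\ge V_p(x)\ \Longrightarrow\ |x-q|\le21\rho. \tag{20}$$
So $G_p$ depends on $\psi$ only within $21\rho$ of its segment. A ball $B_{R_{i+1}}(x)$ meets at most one of these neighborhoods. We have proved:

(A) The restriction of $\Phi_{i+1}$ to $B_{R_{i+1}}(x)$ is determined by $\Phi_i$ on $B_{R_i}(x)$ and by $\psi_{i+1}$ on at most one ball of radius $\omega$. The position of that ball depends only on $x$ and $\Phi_i$.

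**Slopes.** The slope of $\Phi_{i+1}$ at $x$ is at least that of any function attaining the minimum there.

The function $P_p$ has slope at least $3\varepsilon$ except at $\sigma_p$. If $p$ is good, it does not attain the minimum at $\sigma_p$, because $G_p(\sigma_p)\le\Phi(p)-h$.

Suppose that $G_p$ attains the minimum. If $V_p(x)>W_p(x)$, then $x\ne q$, and moving towards $q$ gives slope $L$.

Let $W_p(x)\ge V_p(x)$. If $\tau=\ell_p$, then (20) gives $|x-\sigma_{p'}|\le3h$. Therefore
$$P_{p'}(x)\le\Phi(p')+h\le\Phi(p)-a\ell-4h<G_p(x),$$
which is impossible. Thus $\tau<\ell_p$.

Assume that $y\ne\rho y^*$. Take $\zeta$ from Lemma 5.1(ii) at $y/\rho$, choosing $\zeta=-y/|y|$ if $|y|\ge\rho$. Along $e+\theta\zeta$, the function $W_p$ decreases at rate at least $a(1+\theta^2)$. If $V_p(x)=W_p(x)$, the same is true of $V_p$:

- If $|y|\ge\rho$, increase $\tau$ together with $t$. By (20), the rate is at least $a+\theta L/21\ge a(1+\theta^2)$.
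- If $|y|<\rho$, the equality $V_p(x)=W_p(x)$ gives $|x-q|\ge9\rho$. Hence $n=(x-q)/|x-q|$ satisfies $|\langle n,e\rangle|\ge0.99$. Minimality of $\tau<\ell_p$ forces $\langle n,e\rangle<0$. Keeping $\tau$ fixed gives a rate of at least $L/2$.

So the slope is at least $a\sqrt{1+\theta^2}\ge a_{i+1}$.

Consequently, a point of $E_{i+1}$ is either a lattice point which is not good, or a point within $21\rho$ of a segment with $y=\rho y^*$. This proves:

(B) If $B_{R_{i+1}}(x)$ meets $E_{i+1}$, then either $B_{R_i}(x)$ meets $E_i$, or the ball in (A) contains the point $y^*$ of $\psi_{i+1}$.

**Conclusion.** The function $\varphi=\Phi_M$ is 1-Lipschitz. It satisfies $\varphi(0)-\inf\varphi\le\Delta$, since this difference is at most $\theta\Delta$ for $\Phi_0$ and $\sum_i R_i/m^2=o(\Delta)$. Moreover,
$$R_M\ge(\Delta/\varepsilon)\exp(-Cm\ln^2m).$$
So $\delta\le R_M$ for $m=\lfloor c\ln N/(\ln\ln N)^2\rfloor$.

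Let a method make $T$ queries, and count its output $x$ as one more. By (A), each query generates at most one ball query to each $\psi_i$, and these determine the answer. If the output is correct, then $B_{R_M}(x)$ meets $E_M$. By (B), one of the generated balls contains the point $y^*$ of its $\psi_i$.

Fix $i$ and condition on all the other $\psi_j$. The generated queries to $\psi_i$ then form a method to which Lemma 5.1(iii) applies. Summing over $i$, the probability of success is at most
$$C(m+1)(T+1)K^{-\kappa}\ln K.$$
Hence $Q+1\ge(\ln N)^{\kappa/2-1-o(1)}$. Since $\kappa/2-1\ge d/4-7/4$, the bound follows whenever $d\ge8$. For $d<8$ it only asserts that $Q\ge1$, which follows from Section 4. ∎

## 6 Some Examples.

In the first three examples $\Delta=1$, the dimension is fixed and $\varepsilon\to0$.

EXAMPLE 6.1 Let $d\ge3$ and $\delta=\varepsilon^b$ with fixed $b\ge0$. Then $Q$ is of order $\varepsilon^{1-d}$. No logarithm appears.

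EXAMPLE 6.2 Let $d\ge3$ and $\delta=\exp(-\varepsilon^{-1/10})$. Then $Q$ is of order $\varepsilon^{1-d-1/10}/\ln(1/\varepsilon)$.

EXAMPLE 6.3 Let $d\ge2$ and $\delta=\varepsilon$. By Section 4 and Proposition 3.1, both the randomized and the deterministic complexity equal $\varepsilon^{1-d}$ up to a power of $\ln(1/\varepsilon)$.

EXAMPLE 6.4 Let $d\ge13$ and $\varepsilon=10^{-4}$. By Theorem 2.2, $Q/\ln(1/\delta)\to\infty$ as $\delta\to0$ with $\Delta$ fixed. Thus no method approaches the set of points of slope at most $\varepsilon$ at a linear rate uniformly over the class.

The exact logarithmic factors for $d=2$ and for deterministic methods are not determined here, nor is the additive constant in the exponent of Theorem 2.2. The functions of Section 5 are nonsmooth, and the lower bound of Theorem 2.2 is not claimed for the Clarke subdifferential.
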